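\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}
\usepackage[round,authoryear]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\Nc}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[itemize]{label=$\vartriangleright$}

\title{Large Gradients Cost at Most One Oracle Call\\
in High-Accuracy Convex $(L_0,L_1)$-Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
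Minimizing a convex $(L_0,L_1)$-smooth function takes on the order of $\sqrt{L_0R^2/\varepsilon}+L_1R$ oracle calls, and the second term is usually read as a fixed price for crossing the region of large gradients. We ask how many calls $L_1$ really adds to the \emph{exact} complexity $n$ of the $L_0$-smooth class. For deterministic methods and $q=L_1R$, the answer is
\[
 \frac{q^2}{n+q}+\frac{q\log(1+n)}{\sqrt{n+q}}
\]
up to absolute constants and rounding. The price therefore disappears as the accuracy increases: for $n\ge Cq^2\log^2(2+q)$ the complexity is $n$ or $n+1$, and this threshold has the right order for large $q$. We also find the sharp order of the difference between the minimax errors of the two classes. The upper bound is attained by the optimized gradient method with two safeguard steps, and the lower bound by two deformations of Drori's worst-case function. For an arbitrary curvature bound $\ell(\norm{\nabla f})$, the number of additional calls stays bounded as $\varepsilon\to0$ if and only if $\ell(s)-\ell(0)=O(s^{2/3})$ near zero, however fast $\ell$ grows at infinity.
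\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\[
 f(x)\to\min_{x\in\R^d}
\]
for a convex function $f$ that has a minimizer $x^\ast$ within a known distance $R$ of the starting point. The goal is a point whose optimality gap is at most $\varepsilon$. In place of a Lipschitz gradient we assume the $(L_0,L_1)$-smoothness of \citet{zhang}, which for $C^2$ functions reads $\norm{\nabla^2f(x)}\le L_0+L_1\norm{\nabla f(x)}$. The initial gap can then be exponential in $L_1R$.

\citet{partI} showed that the oracle complexity $\Nc$ of this problem is $\sqrt{L_0R^2/\varepsilon}+L_1R$ up to logarithmic factors, which have since been removed \citep[Theorem~2.6]{partIV}. Their method first spends about $L_1R$ calls to reach the region of small gradients and then starts an accelerated method there. This suggests that large gradients impose a toll of $L_1R$ calls on top of the classical complexity.

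A bound up to constant factors cannot confirm this reading, because it does not distinguish a sum from a maximum. For $L_1=0$, however, the complexity is known exactly \citep{kim,drori}. It is an explicit integer $n\sim\sqrt{L_0R^2/\varepsilon}$. So we can subtract and ask: \emph{how large is $\Nc-n$?} We show that this difference has order $L_1R$ only at low accuracy. At high accuracy it is zero or one.

\paragraph{Notation.} Norms are Euclidean, logarithms are natural, $f^\ast=f(x^\ast)$ and $q=L_1R$. The letters $c$ and $C$ stand for positive absolute constants, which may differ between statements.

\paragraph{Main result.} For all $L_0,L_1,R>0$ and $0<\varepsilon<L_0R^2/8$ we prove
\begin{equation}\label{eq:Sigma}
 \lfloor c\Sigma\rfloor\le\Nc-n\le\lceil C\Sigma\rceil,
 \qquad
 \Sigma=\frac{q^2}{n+q}+\frac{q\log(1+n)}{\sqrt{n+q}}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). Table~\ref{tab:results} lists the resulting regimes. The same theorems compare the minimax errors $\E_N$ and $\E_N^0$ of the $(L_0,L_1)$-smooth and $L_0$-smooth classes after $N\ge1000q$ calls:
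\begin{equation}\label{eq:eta}
 c\,\eta_N\le\frac{\E_N}{\E_N^0}-1\le C\eta_N,
 \qquad
 \eta_N=\frac{q^2}{N^2}+\frac{q\log(1+N)}{N^{3/2}} .
\end{equation}
One call changes $\E_N^0$ by a relative amount of order $1/N$. Since $N\eta_N\to0$, the whole effect of $L_1$ is eventually smaller than that of a single call.

\paragraph{Upper and lower bounds.} Informally, the two sources of hardness compete for the same squared radius. To hold a method at large gradients for $m$ calls, a function must use about $m^2/L_1^2$ of the budget $R^2$. In a classical worst-case function, that share of the budget would force about $nm^2/q^2$ calls. The exchange is profitable only for $m\lesssim q^2/n$, which gives the first term of $\Sigma$. The second term comes from the slightly increased curvature at small gradients.

Accordingly, our method has a single stage. It runs a slightly damped optimized gradient method (OGM), and every call that returns too large a gradient is converted into a decrease of the potential worth at least one call. For the lower bound we deform the worst-case function of \citet{drori} in two ways, one for each term of $\Sigma$, keeping its exact constant.

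\paragraph{Arbitrary curvature bounds.} Let $L_0+L_1s$ be replaced by any positive continuous nondecreasing function $\ell(s)$, and put $L_0=\ell(0)$. Then $\Nc-n$ is bounded as $\varepsilon\to0$ if and only if $\ell(s)-\ell(0)=O(s^{2/3})$ as $s\to0$. If $\ell(s)-\ell(0)=o(s^{2/3})$, then $\Nc\le n+1$ for all small $\varepsilon$ (Appendix~\ref{app:ell}). The latter case includes every locally Lipschitz $\ell$, for instance $\ell(s)=e^s$.

\paragraph{Related work.} Acceleration under generalized smoothness is studied by \citet{gorbunov,vankov,tyurin,borodich}, and \citet{krivchenko} applies performance estimation to gradient descent in this setting. OGM is due to \citet{droriteboulle} and \citet{kim}. \citet{zoll} develop optimized methods for inexactly smooth functions.

Several of our ingredients are borrowed. The potential is the usual one for OGM \citep[see][]{park}. Lemma~\ref{lem:envelope} is a conjugate form, for general $\ell$, of the link between $(L_0,L_1)$-smoothness and anisotropic smoothness \citep{oikonomidis}. Normalized steps of constant length, justified by an inequality at the minimizer, form the first stage of \citet{partIV}. The alternative between progress in distance and progress in value underlies linear coupling \citep{allenzhu}, and \citet{grimmer} improve the guarantee of OGM when the oracle answers are not the worst ones. Chains conjugate to a function on a polytope, with geometrically decreasing slopes, come from \citet{partI}.

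\paragraph{Comparison with known results.} The bounds of \citet{tyurin} and \citet{partI} have the form $5\sqrt{L_0R^2/\varepsilon}$ plus a term independent of $\varepsilon$, and \citet{partIV} give $\Nc=\Theta(n+q)$. These results bound $\Nc-n$ from above only by $O(n+q)$, and they show that it is positive only when $q$ is a large multiple of $n$. We know of no earlier result that determines even the limit of $\Nc/n$. For deterministic methods, \eqref{eq:Sigma} contains the bound $\Theta(n+q)$ and determines $\Nc$ to within one call at high accuracy.

\paragraph{Organization.} Section~\ref{sec:setting} fixes the model and recalls the exact classical complexity. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the two bounds, and Section~\ref{sec:conclusion} the open questions. Two auxiliary lemmas are proved in Appendix~\ref{app:tools}. Appendix~\ref{app:ell} treats arbitrary $\ell$.

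\begin{table}[ht]
\centering\small
\caption{Number of calls added to the exact complexity $n$ of the $L_0$-smooth class. The first three rows assume that $q$ is large.}\label{tab:results}
\begin{tabular}{@{}llll@{}}
\toprule
Result & $\ell(s)$ & Regime & $\Nc-n$\\
\midrule
Theorems~\ref{thm:upper}, \ref{thm:lower} & $L_0+L_1s$ & $2\le n\lesssim q$ & $\Theta(q)$\\
 & & $q\lesssim n\lesssim q^2/\log^2q$ & $\Theta(q^2/n)$\\
 & & $q^2/\log^2q\lesssim n\le cq^2\log^2q$ & $\Theta(q\log q/\sqrt n)$\\
Corollary~\ref{cor:one} & & $n\ge Cq^2\log^2(2+q)$ & $0$ or $1$\\
\midrule
Theorem~\ref{thm:ell} & $L_0+o(s^{2/3})$ near $0$ & $n\to\infty$ & $0$ or $1$\\
 & $L_0+L_1s^\alpha$, $0<\alpha<2/3$ & $n\to\infty$ & $\Theta_{\ell,R}(n^{1-3\alpha/2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setting}\label{sec:setting}

The class and the oracle model are those of \citet{partI}.

\begin{definition}[Function class]
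For a continuous nondecreasing $\ell:[0,\infty)\to(0,\infty)$, the class $\F_\ell^d$ consists of the convex differentiable functions on $\R^d$ with
\[
 \norm{\nabla f(x)-\nabla f(y)}\le\ell\Bigl(\sup_{u\in[x,y]}\norm{\nabla f(u)}\Bigr)\norm{x-y}\qquad\text{for all }x,y .
\]
We put $L_0=\ell(0)$. The choice $\ell(s)=L_0+L_1s$ gives the $(L_0,L_1)$-smooth functions.
\end{definition}

The starting point is $0$, and a problem is a function in $\F_\ell^d$ with a minimizer of norm at most $R$. A call at $y$ returns $f(y)$ and $\nabla f(y)$. A deterministic method knows $\ell$, $R$ and its budget of calls, and it chooses each query and its output as arbitrary functions of the previous answers. A gap is \emph{guaranteed in $N$ calls} if in every dimension some method with at most $N$ calls achieves it on all problems. The \emph{minimax error} $\E_N$ is the infimum of such gaps. The \emph{oracle complexity} $\Nc$ is the least $N$ for which the gap $\varepsilon$ is guaranteed.

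Define
\[
 b_0=0,\qquad b_k=1+\sqrt{1+b_{k-1}^2},\qquad
 \theta_N=\frac{1+\sqrt{1+2b_N^2}}2,\qquad
 \E_N^0=\frac{L_0R^2}{2\theta_N^2} .
\]
For $\ell\equiv L_0$, OGM guarantees the gap $\E_N^0$ in $N$ calls \citep[Theorem~2]{kim}, and no deterministic method guarantees less \citep{drori}. The complexity $n$ of that class is thus given by
\[
 \E_n^0\le\varepsilon<\E_{n-1}^0 .
\]
We always assume $\varepsilon<L_0R^2/8$, that is, $n\ge2$. Since $L_0$-smooth convex functions lie in $\F_\ell^d$, we have $\Nc\ge n$.

\paragraph{Elementary estimates.} For $k\ge1$ the recursion gives
\begin{equation}\label{eq:b}
 b_k^2-2b_k=b_{k-1}^2,\qquad 1\le b_{k+1}-b_k\le1+\frac1{2b_k},\qquad k+1\le b_k\le2k .
\end{equation}
We have $\theta_0=1$ and $\theta_1=2$, and for $b\ge2$ the derivative of $(1+\sqrt{1+2b^2})/2$ lies in $[2/3,1/\sqrt2]$. Hence for $N\ge0$
\begin{equation}\label{eq:theta}
 2\theta_N^2-2\theta_N=b_N^2,\qquad \tfrac23\le\theta_{N+1}-\theta_N\le1,\qquad \tfrac23(N+1)\le\theta_N\le N+1 .
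\end{equation}
These bounds convert relative errors into numbers of calls:
\begin{equation}\label{eq:convert}
 \Bigl(1+\frac{2j}{3n}\Bigr)\E_{n+j}^0\le\E_n^0\quad(j\ge0),\qquad
 \Bigl(1+\frac{6j}n\Bigr)\E_{n-1+j}^0\ge\E_{n-1}^0\quad(0\le j\le n).
\end{equation}
The sequence $\eta_N$ in~\eqref{eq:eta} decreases, and $\eta_{2N}\ge\eta_N/4$. Using $\log(1+n)\le\sqrt n$, we also get
\begin{equation}\label{eq:regimes}
 \Sigma\le n\eta_n\le2\Sigma\quad\text{if }n\ge1000q,\qquad
 \frac q{1001}\le\Sigma\le2q\quad\text{if }n<1000q .
\end{equation}

\paragraph{Normalization.} Dividing $f$ and $\varepsilon$ by $L_0$ replaces $\ell(s)$ by $\ell(L_0s)/L_0$, so from now on $\ell(0)=1$. In the affine case we pass to $L_1^2f(x/L_1)/L_0$ and rescale $\varepsilon$ by the same factor, after which $\ell(s)=1+s$ and $R=q$. Neither change affects $n$, $\Nc$ or $\E_N/\E_N^0$. The excess curvature at small gradients is measured by
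\[
 \Omega_N(t)=\sum_{k=1}^N\min\bigl\{1,\ \ell(t/k)-1\bigr\}.
\]

\section{Upper bound}\label{sec:upper}

We have to reproduce the guarantee of OGM to within a fraction of one call, so no constant factor may be lost in the main inequality. Subsections~\ref{sec:ineq}--\ref{sec:energy} allow a general $\ell$, and Subsection~\ref{sec:final} specializes to the affine case.

\subsection{Two inequalities}\label{sec:ineq}

For $G\ge0$ put
\[
 D(G)=\int_0^G\frac{ds}{\ell(s)},\qquad
 \psi(G)=\int_0^G\frac{s\,ds}{\ell(s)},\qquad
 \Phi(G)=\int_0^GD(s)\,ds=GD(G)-\psi(G).
\]
The function $D$ is concave, so
\begin{equation}\label{eq:Phi}
 \Phi(G)\ge\frac{GD(G)}2\ge\frac{G^2}{2\ell(G)} .
\end{equation}
In the next two lemmas $f\in\F_\ell^d$ has a minimizer $x^\ast$, and for a point $y$ we write
\[
 g=\nabla f(y),\qquad G=\norm g,\qquad y^+=y-\frac g{\ell(G)} .
\]
The first lemma says that the gradient step is an exact proximal step for a convex majorant of $f$.

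\begin{lemma}[Convex majorant]\label{lem:envelope}
There is a convex function $F:\R^d\to\R\cup\{+\infty\}$ with $F\ge f$ and $F(x^\ast)=f^\ast$ such that for all $x,y$
\begin{enumerate}
\item[(a)] $F(y^+)$ is finite and $F(y^+)\le F(x)+\ip g{y^+-x}$,
\item[(b)] $f(y)\le F(x)+G\norm{y-x}-\psi(G)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Inequality at the minimizer]\label{lem:cut}
For every $y$ we have $\ip g{y-x^\ast}\ge\Phi(G)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tools}. For affine $\ell$, the second one follows from \citet[Lemma~3.2]{partI}; see also \citet{vankov}.

\subsection{The method}\label{sec:method}

Fix a budget $N\ge1$ and set $t=3R/\sqrt N$. We work in one of two cases:
\[
 \text{(I)}\quad\ell(s)=1+s,\qquad\qquad\text{(II)}\quad\ell\text{ is arbitrary and }\ell(10t)\le2 .
\]
Coefficients $a_k>0$, their sums $A_k=a_1+\dots+a_k$ with $A_0=0$, and gradient thresholds $\Gamma_k$ are fixed in advance by
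\begin{equation}\label{eq:coef}
 a_k^2\,\ell(\Gamma_k)=2A_k\quad(k\ge1),\qquad D(\Gamma_1)=2t,\qquad a_k\Gamma_k=10t\quad(k\ge2).
\end{equation}
In case~(I), $\Gamma_1=e^{2t}-1$, and for $k\ge2$ the number $a_k$ is the positive root of $a^2+10ta=2(A_{k-1}+a)$. In case~(II), $D(4t)\ge2t$, so $\Gamma_1\le4t$. For $k\ge2$ the function $a^2\ell(10t/a)-2(A_{k-1}+a)$ is negative at $a=1$ and tends to $+\infty$, and we take a root $a_k\ge1$. Thus $\Gamma_k\le10t$ for all $k$ in case~(II).

We call Algorithm~\ref{alg:sled} SLED (Safeguarded Large-gradient Exact-rate Descent). A gradient below the threshold triggers a step of OGM type, which moves both points. A gradient above it moves only one point and leaves the counter $k$ unchanged. Function values are never used.

\begin{algorithm}[ht]
\caption{SLED}\label{alg:sled}
\begin{algorithmic}[1]
\Require budget $N$, $t=3R/\sqrt N$, the numbers~\eqref{eq:coef}
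\State $x\gets0$, $v\gets0$, $k\gets1$
\For{$i=1,\dots,N$}
 \State $y\gets(A_{k-1}x+a_kv)/A_k$, query $g=\nabla f(y)$, $G\gets\norm g$
 \If{$G\le\Gamma_k$}
  \State $x\gets y^+$, $v\gets v-a_kg$, $k\gets k+1$ \Comment{full step}
 \ElsIf{$\ip g{v-y}+\Phi(G)\ge tG$}
  \State $v\gets v-tg/G$ \Comment{cut step}
 \Else
  \State $x\gets y^+$ \Comment{descent step}
 \EndIf
\EndFor
\State \Return $x$, $v$ and $K=k-1$
\end{algorithmic}
\end{algorithm}

\subsection{Growth of the weights}\label{sec:weights}

Put $r_k=\sqrt{2A_k}$. For $\ell\equiv1$ this sequence equals $b_k$, which grows by about one per call. So $b_N-r_N$ measures the loss due to damping in units of calls.

\begin{lemma}[Growth of the weights]\label{lem:weights}
We have $0\le r_k-r_{k-1}\le2$ and $r_N\le b_N$. Moreover,
\begin{enumerate}
\item[(a)] in case \textup{(I)}, $b_N-r_N\le20t^2+23t\log(1+N)$,
\item[(b)] in case \textup{(II)}, $b_N-r_N\le\Omega_N(20t)$ and $r_N\ge N/\sqrt2$.
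\end{enumerate}
\end{lemma}

\begin{proof}\leavevmode
\begin{itemize}
\item \emph{Comparison of recursions.} Let $\mu_k=\ell(\Gamma_k)^{-1/2}\le1$. By~\eqref{eq:coef}, $a_k=\mu_kr_k$ and $r_k^2=r_{k-1}^2+2\mu_kr_k$. Therefore
\[
 r_k=\mu_k+\sqrt{\mu_k^2+r_{k-1}^2},\qquad \mu_k\le r_k-r_{k-1}\le2 .
\]
Induction gives $r_k\le b_k$, and the triangle inequality in the plane gives $b_k-r_k\le b_{k-1}-r_{k-1}+2(1-\mu_k)$. Hence
\begin{equation}\label{eq:lag}
 b_N-r_N\le2\sum_{k=1}^N(1-\mu_k).
\end{equation}
\item \emph{Case (I).} Here $\mu_1=e^{-t}$, so $1-\mu_1\le t$ and $r_1=2e^{-t}$. For $k\ge2$
\[
 1-\mu_k\le1-\mu_k^2=\mu_k^2\Gamma_k=\frac{10t\mu_k}{r_k}\le10t\,\frac{r_k-r_{k-1}}{r_k}\le10t\log\frac{r_k}{r_{k-1}} .
\]
Since $r_N\le2N$, the right-hand side of~\eqref{eq:lag} is at most $2t+20t(t+\log N)$. It remains to use $2\le3\log2$.
\item \emph{Case (II).} Here $\mu_k\ge1/\sqrt2$, so $r_k\ge k/\sqrt2$ and $a_k\ge k/2$. Thus $\Gamma_k\le20t/k$ for all $k\ge1$, and
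\[
 2(1-\mu_k)\le\ell(\Gamma_k)-1\le\min\{1,\ \ell(20t/k)-1\}.\qedhere
\]
\end{itemize}
\end{proof}

\subsection{The potential}\label{sec:energy}

The next lemma shows that cut and descent steps pay for themselves: the final guarantee involves $A_N$, although only $K\le N$ steps were full.

\begin{lemma}[Potential]\label{lem:energy}
If $r_N\ge N/2$, then the output of Algorithm~\ref{alg:sled} satisfies $K\ge1$ and
\begin{equation}\label{eq:energy}
 A_K\bigl(F(x)-f^\ast\bigr)+\frac12\norm{v-x^\ast}^2\le\frac{R^2}2\cdot\frac{A_K}{A_N} .
\end{equation}
\end{lemma}

\begin{proof}
We follow the potential $V=A_{k-1}(F(x)-f^\ast)+\frac12\norm{v-x^\ast}^2\ge0$. Terms with the factor $A_0$ are understood to be zero, and for $k\ge2$ the value $F(x)$ is finite by Lemma~\ref{lem:envelope}(a). Initially $V\le R^2/2$.
\begin{itemize}
\item \emph{Full step.} Apply Lemma~\ref{lem:envelope}(a) at $x$ with weight $A_{k-1}$ and at $x^\ast$ with weight $a_k$. The first term of $V$ changes by at most
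\[
 \ip g{A_ky^+-A_{k-1}x-a_kx^\ast}=a_k\ip g{v-x^\ast}-\frac{A_kG^2}{\ell(G)} .
\]
The second term changes by $-a_k\ip g{v-x^\ast}+a_k^2G^2/2$. Since $a_k^2/2=A_k/\ell(\Gamma_k)\le A_k/\ell(G)$, the potential does not increase.
\item \emph{Cut step.} By Lemma~\ref{lem:cut}, $\ip g{v-x^\ast}\ge\ip g{v-y}+\Phi(G)\ge tG$. So $V$ changes by at most $-t^2+t^2/2=-t^2/2$.
\item \emph{No descent step occurs for $k=1$.} In this case $y=v$, and $G>\Gamma_1$ implies $\Phi(G)\ge GD(\Gamma_1)/2=tG$ by~\eqref{eq:Phi}.
\item \emph{Descent step for $k\ge2$.} We have $A_{k-1}(y-x)=a_k(v-y)$. By Lemma~\ref{lem:envelope}(a) and the failure of the cut test, $V$ changes by at most
\[
 a_k\ip g{v-y}-\frac{A_{k-1}G^2}{\ell(G)}<a_ktG-W,\qquad W=a_k\Phi(G)+\frac{A_{k-1}G^2}{\ell(G)} .
\]
We claim that $W\ge\frac54a_ktG$. In case~(I), and in case~(II) with $G\le10t$, the inequality $G>\Gamma_k$ implies $G/\ell(G)\ge\Gamma_k/(2\ell(\Gamma_k))$. Then~\eqref{eq:Phi} and~\eqref{eq:coef} give
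\[
 W\ge\frac{A_kG^2}{2\ell(G)}\ge\frac{A_k\Gamma_kG}{4\ell(\Gamma_k)}=\frac{a_k^2\Gamma_kG}8=\frac54a_ktG .
\]
In case~(II) with $G>10t$ we have $D(G)\ge5t$, so $W\ge a_k\Phi(G)\ge\frac52a_ktG$. The claim is proved. Since $a_kG>10t$, the potential decreases by more than $t^2/2$.
\item \emph{Counting.} The number of cut and descent steps is $m=N-K$, so at the end
\[
 0\le V\le\frac{R^2-mt^2}2=\frac{R^2}2\Bigl(1-\frac{9m}N\Bigr).
\]
In particular, $m\le N/9$ and $K\ge1$. By Lemma~\ref{lem:weights}, $r_K\ge r_N-2m\ge r_N(1-4m/N)>0$. Hence $A_K/A_N\ge1-8m/N$, and~\eqref{eq:energy} follows.\qedhere
\end{itemize}
\end{proof}

\subsection{Final bound}\label{sec:final}

\begin{theorem}[Upper bound]\label{thm:upper}
For the $(L_0,L_1)$-smooth class the following hold.
\begin{enumerate}
\item[(a)] If $N\ge1000q$, then the gap $(1+720\eta_N)\,\E_N^0$ is guaranteed in $N$ calls.
\item[(b)] $\Nc\le n+\lceil C\Sigma\rceil$.
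\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $\ell(s)=1+s$ and $R=q$. For~(a), run Algorithm~\ref{alg:sled} in case~(I).
\begin{itemize}
\item \emph{Size of the loss.} Since $\eta_N\le10^{-6}+10^{-3}$, Lemma~\ref{lem:weights}(a) gives
\begin{equation}\label{eq:loss}
 \delta:=\frac{2(b_N-r_N)}N+\frac{2R}{N^2}\le\frac{360R^2}{N^2}+\frac{141R\log(1+N)}{N^{3/2}}\le360\eta_N<\frac12 .
\end{equation}
Thus $r_N\ge N/2$, and Lemma~\ref{lem:energy} applies. In particular, $\norm{v-x^\ast}\le R$.
\item \emph{Output point.} As in OGM, the output is an extrapolation that needs no call. Let
\[
 \beta(A)=\tfrac12\Bigl(1-R+\sqrt{(1-R)^2+4A}\Bigr),
\]
and write $\beta=\beta(A_K)>0$, so that $A_K+\beta=\beta(\beta+R)$. Return $\hat x$, where
\[
 \hat x=\frac{A_Kx+\beta v}{A_K+\beta},\qquad w=\frac{A_Kx+\beta x^\ast}{A_K+\beta} .
\]
The distance $\rho=\norm{\hat x-w}=\norm{v-x^\ast}/(\beta+R)$ satisfies $1-\rho\ge\beta/(\beta+R)$. Since $\psi(G)=G-\log(1+G)$,
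\[
 \sup_{G\ge0}\{G\rho-\psi(G)\}=-\rho-\log(1-\rho)\le\frac{\rho^2}{2(1-\rho)}\le\frac{\norm{v-x^\ast}^2}{2(A_K+\beta)} .
\]
Lemma~\ref{lem:envelope}(b) for the points $\hat x$ and $w$, the convexity of $F$ and~\eqref{eq:energy} now give
\[
 f(\hat x)-f^\ast\le\frac{A_K(F(x)-f^\ast)+\frac12\norm{v-x^\ast}^2}{A_K+\beta}\le\frac{R^2}{2A_N\bigl(1+\beta(A_K)/A_K\bigr)} .
\]
\item \emph{Comparison with $\theta_N$.} Let $B=b_N^2/2\ge A_K$. The function $\beta(A)$ is concave and nonnegative on $[0,\infty)$, so $\beta(A)/A$ is nonincreasing. The number $\beta(B)$ is $1$-Lipschitz in $R$ and equals $\theta_N$ for $R=0$. Hence $B+\beta(B)\ge\theta_N^2-R$ by~\eqref{eq:theta}. Using $b_N\ge N$ and $\theta_N^2\ge N^2/2$, we obtain
\[
 A_N\Bigl(1+\frac{\beta(A_K)}{A_K}\Bigr)\ge\frac{A_N}B\bigl(B+\beta(B)\bigr)\ge\frac{r_N^2}{b_N^2}\bigl(\theta_N^2-R\bigr)\ge(1-\delta)\,\theta_N^2 .
\]
By~\eqref{eq:loss}, $1/(1-\delta)\le1+720\eta_N$. This proves~(a).
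\item \emph{Part (b) for $n\ge1000q$.} Take $j=\lceil1080\,n\eta_n\rceil$. By~(a) and~\eqref{eq:convert}, $n+j$ calls guarantee the gap $(1+720\eta_n)\E_{n+j}^0\le\E_n^0\le\varepsilon$. By~\eqref{eq:regimes}, $j\le\lceil2160\Sigma\rceil$.
\item \emph{Part (b) for $n<1000q$.} Apply the previous step to the accuracy $\E_{n'}^0\le\varepsilon$, where $n'=\lceil1000q\rceil$. Since $n'\eta_{n'}\le2q$ and $q>1/500$, we get $\Nc\le n'+\lceil2160q\rceil\le Cq$. It remains to use~\eqref{eq:regimes}.\qedhere
\end{itemize}
\end{proof}

\section{Lower bound}\label{sec:lower}

Taking the larger of a classical lower bound and a large-gradient lower bound says nothing about $\Nc-n$ once $n$ is much larger than $q$. We need functions that contain the exact classical hardness and some more. Subsection~\ref{sec:chains} gives a criterion for building chains, and Subsection~\ref{sec:drori} puts Drori's parameters in that form. Subsections~\ref{sec:steeper} and~\ref{sec:block} produce the two terms of $\Sigma$.

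\subsection{Chains on a polytope}\label{sec:chains}

A differentiable function $\varphi$ on $\R^p$ is a \emph{chain} if, for each $j$, the equalities $y_j=\dots=y_p=0$ imply $\partial_i\varphi(y)=0$ for all $i>j$. We use the classical rotation argument \citep{nemirovski,carmon} in the form given by \citet[Subsection~4.1]{partI}.

\begin{proposition}[Orthogonal invariance principle]\label{prop:rotation}
Let a convex chain $\varphi$ on $\R^p$ attain its minimum, and let $\varphi(y)-\min\varphi\ge\gamma>0$ whenever $y_p=0$. For any deterministic method with $p-1$ calls in $\R^{2p}$, some $2p\times p$ matrix $U$ with orthonormal columns makes the output of the method on $\varphi(U^\top x)$ have gap at least $\gamma$.
\end{proposition}

Given \emph{slopes} $G_1,\dots,G_p>0$ and \emph{levels} $\zeta_1,\dots,\zeta_p>0$, define the shifts and the polytope by
\[
 \sigma_i=\frac{\zeta_i}{G_i},\qquad Q=\Bigl\{z\in\R^p:\ z\ge0,\ \sum_{i=1}^p\frac{z_i}{G_i}\le1\Bigr\}.
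\]

\begin{lemma}[Chain criterion]\label{lem:chain}
Let $H\in C^2(Q)$ satisfy $H\ge H(0)=0$ and $\nabla^2H(z)\succeq I/\ell(\norm z)$. Suppose that $\norm\sigma\le R$ and that, for all $i<p$ and all $z\in Q$ with $z_{i+1}>0$,
\begin{equation}\label{eq:link}
 G_i\,\partial_iH(z)-G_{i+1}\,\partial_{i+1}H(z)<\zeta_i-\zeta_{i+1} .
\end{equation}
Then $\E_{p-1}\ge\zeta_p-H(G_pe_p)$, where $e_p$ is the last coordinate vector.
\end{lemma}

\begin{proof}
Let $\varphi(y)=\max_{z\in Q}\{\ip{y+\sigma}z-H(z)\}$. The maximizer is unique, so $\varphi$ is convex and differentiable, and $\nabla\varphi(y)$ is that maximizer.
\begin{itemize}
\item \emph{Class.} Adding the optimality conditions for $z=\nabla\varphi(y)$ and $z'=\nabla\varphi(y')$ gives
\[
 \ip{y-y'}{z-z'}\ge\ip{\nabla H(z)-\nabla H(z')}{z-z'}\ge\frac{\norm{z-z'}^2}{\ell(\max\{\norm z,\norm{z'}\})} .
\]
By the Cauchy--Schwarz inequality $\varphi\in\F_\ell^p$, and hence $\varphi(U^\top\cdot)\in\F_\ell^{2p}$.
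\item \emph{Chain.} The Karush--Kuhn--Tucker conditions provide $\lambda\ge0$ such that $G_i(y_i+\sigma_i-\partial_iH(z))\le\lambda$ for all $i$, with equality if $z_i>0$. If $y_i=y_{i+1}=0$ and $z_{i+1}>0$, then $\zeta_i-G_i\partial_iH(z)\le\lambda=\zeta_{i+1}-G_{i+1}\partial_{i+1}H(z)$. This contradicts~\eqref{eq:link}.
\item \emph{Gap.} We have $\varphi\ge0=\varphi(-\sigma)$, so $\varphi(U^\top\cdot)$ has a minimizer of norm at most $R$. If $y_p=0$, the vertex $G_pe_p$ gives $\varphi(y)\ge\zeta_p-H(G_pe_p)$. Apply Proposition~\ref{prop:rotation}.\qedhere
\end{itemize}
\end{proof}

\subsection{The exact classical chain}\label{sec:drori}

Fix $N\ge0$ and $\rho>0$. The following parameters are those of \citet[Definitions~3.1 and~3.2]{drori}, with indices shifted by one. For $i=1,\dots,N$ set
\begin{equation}\label{eq:drori}
 \bar\zeta_{N+1}=\frac{\rho^2}{2\theta_N^2-\theta_N},\quad
 \bar\zeta_i=\frac{b_i\,\bar\zeta_{i+1}}{b_i-1},\quad
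 \bar G_{N+1}^2=\frac{\bar\zeta_{N+1}}{\theta_N},\quad
 \bar G_i^2=\frac{\bar\zeta_i}{b_i}=\bar\zeta_i-\bar\zeta_{i+1} .
\end{equation}
Let $\bar\sigma_i=\bar\zeta_i/\bar G_i$ for $i\le N+1$. Part~(a) below is Drori's computation. Parts~(b) and~(c) say that the radius is spread almost evenly over the coordinates.

\begin{lemma}\label{lem:drori}\leavevmode
\begin{enumerate}
\item[(a)] $\norm{\bar\sigma}=\rho$ and $\bar\zeta_{N+1}-\bar G_{N+1}^2/2=\rho^2/(2\theta_N^2)$.
\item[(b)] $\bar\sigma_i^2\ge\rho^2/(4N)$ and $\bar G_i\ge\rho/(4i\sqrt N)$ for $1\le i\le N$.
\item[(c)] $\bar\zeta_1\le2\rho^2/(N+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}\leavevmode
\begin{itemize}
\item \emph{Statement (a).} For $i\le N$, \eqref{eq:b} gives $\bar\sigma_i^2=b_i\bar\zeta_i=b_i^2\bar\zeta_{i+1}-b_{i-1}^2\bar\zeta_i$. Also $\bar\sigma_{N+1}^2=\theta_N\bar\zeta_{N+1}$. The sum is $(b_N^2+\theta_N)\bar\zeta_{N+1}=\rho^2$ by~\eqref{eq:theta}. The second identity follows by substitution.
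\item \emph{Statements (b) and (c).} For $N=0$ we have $\bar\zeta_1=\rho^2$, so let $N\ge1$. For $i<N$, by~\eqref{eq:b},
\[
 1-\frac1{(i+1)^2}\le\frac{\bar\sigma_{i+1}^2}{\bar\sigma_i^2}=\frac{b_{i+1}(b_i-1)}{b_i^2}\le1 .
\]
Also $\bar\sigma_{N+1}\le\bar\sigma_N$, because $\theta_N\le b_{N+1}$. Therefore $\bar\sigma_1^2\ge\rho^2/(N+1)$. Since $\prod_{j\ge2}(1-j^{-2})=1/2$, we have $\bar\sigma_i^2\ge\bar\sigma_1^2/2=\bar\zeta_1$ for $i\le N$. This gives the first bound in~(b) and $\bar\zeta_1\le\rho^2/N$, which implies~(c). Finally, $\bar G_i=\bar\sigma_i/b_i\ge\bar\sigma_i/(2i)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Chain with steeper slopes}\label{sec:steeper}

Additional curvature allows steeper slopes at the same levels, and steeper slopes need smaller shifts.

\begin{proposition}\label{prop:steeper}
For every $\ell$ and every $N\ge1$,
\[
 \E_N\ge(1+\xi)\,\E_N^0,\qquad \xi=\frac1{16N}\,\Omega_N\Bigl(\frac R{8\sqrt N}\Bigr).
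\]
\end{proposition}

\begin{proof}
Use~\eqref{eq:drori} with $\rho^2=(1+\xi)R^2$. Keep all the levels and the last slope. For $i\le N$ define $G_i$ by $G_iD(G_i)=\bar G_i^2$. Then $G_i\ge\bar G_i$, since $D(G)\le G$. Take $H(z)=\sum_i\Phi(z_i)$.
\begin{itemize}
\item \emph{Curvature and links.} The Hessian is diagonal with entries $1/\ell(z_i)\ge1/\ell(\norm z)$. If $z\in Q$ and $z_{i+1}>0$, then
\[
 G_iD(z_i)-G_{i+1}D(z_{i+1})<G_iD(G_i)=\bar\zeta_i-\bar\zeta_{i+1} .
\]
\item \emph{Radius.} For $i\le N$
\[
 \frac{\sigma_i^2}{\bar\sigma_i^2}=\frac{D(G_i)}{G_i}\le\frac12+\frac1{2\ell(G_i/2)}\le1-\frac14\min\{1,\ \ell(G_i/2)-1\}.
\]
By Lemma~\ref{lem:drori}(b), $G_i/2\ge R/(8i\sqrt N)$ and $\bar\sigma_i^2\ge\rho^2/(4N)$. Summation gives $\norm\sigma^2\le(1-\xi)\rho^2\le R^2$.
\item \emph{Gap.} Since $\Phi(G)\le G^2/2$, Lemmas~\ref{lem:chain} and~\ref{lem:drori}(a) give $\E_N\ge\rho^2/(2\theta_N^2)$.\qedhere
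\end{itemize}
\end{proof}

\subsection{A block of large gradients in front of the classical chain}\label{sec:block}

We now place $m$ links with geometrically decreasing slopes before the classical chain. The numbers of calls add up, and so do the squared radii.

\begin{proposition}\label{prop:block}
Let $\ell(s)=1+s$, let $N\ge0$ and $m\ge1$ be integers, and put
\[
 Z=\frac{2R^2}{N+1},\qquad S=11\sqrt m+6\log(1+Z).
\]
If $mS^2<R^2$, then $\E_{N+m}\ge\bigl(1-mS^2/R^2\bigr)\E_N^0$.
\end{proposition}

\begin{proof}
Let $p=m+N+1$. The last $N+1$ slopes and levels are given by~\eqref{eq:drori} with $\rho^2=R^2-mS^2$. For $i\le m$ set
\[
 G_i=Ze^{(m-i)/\sqrt m},\qquad \zeta_i=SG_i .
\]
Then $\norm\sigma^2=mS^2+\rho^2=R^2$. We apply $\Phi$ to moving averages of the first $m$ coordinates, which keeps neighboring partial derivatives close. Let $w_0=0$ and $w_i=z_i+w_{i-1}/2$ for $1\le i\le m$, and put
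\[
 H(z)=3\sum_{i=1}^m\Phi(w_i)+3\Phi(w_m)+\frac12\sum_{i=m+1}^pz_i^2 .
\]
\begin{itemize}
\item \emph{Curvature.} Let $u\in\R^m$, and let $w(u)$ be its vector of moving averages. From $u_i=w_i(u)-w_{i-1}(u)/2$ we get $\norm{w(u)}\ge\frac23\norm u$. By the Cauchy--Schwarz inequality, $0\le w_i\le\frac43\norm z$ on $Q$. Since $\Phi''(s)=1/(1+s)$, the second derivative of $H$ along $u$ is at least
\[
 \frac{3\cdot\frac49\norm u^2}{1+\frac43\norm z}\ge\frac{\norm u^2}{1+\norm z} .
\]
The Hessian is block diagonal, and its other block is the identity.
\item \emph{Partial derivatives.} For $i\le m$
\[
 h_i:=\partial_iH(z)=3\sum_{j=0}^\infty2^{-j}\log\bigl(1+w_{\min\{i+j,m\}}\bigr).
\]
On $Q$ we have $w_i\le z_1+\dots+z_m\le G_1$ for $i\le m$ and $w_i\le2w_{i+1}$ for $i<m$. Therefore
\[
 0\le h_i\le6\log(1+G_1)\le S-5\sqrt m,\qquad h_i-h_{i+1}\le6\log2<5\quad(i<m).
\]
\item \emph{Links with $i<m$.} Since $\sqrt m\,(G_i-G_{i+1})\ge G_{i+1}$,
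\begin{align*}
 G_ih_i-G_{i+1}h_{i+1}&=G_{i+1}(h_i-h_{i+1})+(G_i-G_{i+1})h_i\\
 &<5G_{i+1}+(G_i-G_{i+1})(S-5\sqrt m)\le\zeta_i-\zeta_{i+1} .
\end{align*}
\item \emph{Links with $i\ge m$.} Let $z_{i+1}>0$. For $i=m$, the left-hand side of~\eqref{eq:link} is less than $G_mh_m\le\zeta_m-Z$, and $Z\ge\zeta_{m+1}$ by Lemma~\ref{lem:drori}(c). For $i>m$, it equals $G_iz_i-G_{i+1}z_{i+1}<G_i^2=\zeta_i-\zeta_{i+1}$.
\item \emph{Gap.} Lemmas~\ref{lem:chain} and~\ref{lem:drori}(a) give $\E_{N+m}\ge\rho^2/(2\theta_N^2)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Main lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
For the $(L_0,L_1)$-smooth class the following hold.
\begin{enumerate}
\item[(a)] If $N\ge1000q$, then $\E_N\ge(1+c_1\eta_N)\,\E_N^0$ with an absolute constant $c_1\in(0,1]$.
\item[(b)] $\Nc\ge n+\lfloor c\Sigma\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
Again $\ell(s)=1+s$ and $R=q$. For~(a) it suffices to bound each term of $\eta_N$ by a constant multiple of $\E_N/\E_N^0-1$.
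\begin{itemize}
\item \emph{Logarithmic term.} Let $\tau=R/(8\sqrt N)\le\sqrt N$. Then
\[
 \Omega_N(\tau)\ge\sum_{k=1}^N\frac\tau{k+\sqrt N}\ge\tau\log\frac{N+1+\sqrt N}{1+\sqrt N}\ge\frac\tau2\log(1+N).
\]
The last step uses $(N+1+\sqrt N)^2=(1+\sqrt N)^2(1+N)+N$. By Proposition~\ref{prop:steeper},
\[
 \frac{\E_N}{\E_N^0}-1\ge\frac{R\log(1+N)}{256N^{3/2}} .
\]
\item \emph{Quadratic term.} Let $T=R^2/N$. Fix $T_0\ge10^4$ so that $6\log(1+4T)\le\sqrt T/8$ for all $T\ge T_0$. If $T<T_0$, then $R^2/N^2\le\sqrt{T_0}\,R/N^{3/2}$, and the previous step suffices. Otherwise take $m=\lfloor T/10^4\rfloor$, so that $1\le m\le N/2$, and apply Proposition~\ref{prop:block} with $N-m$ in place of $N$. Then $Z\le4T$ and $S\le\sqrt T/4$. By~\eqref{eq:theta},
\[
 \frac{\E_N}{\E_N^0}\ge\Bigl(1-\frac m{16N}\Bigr)\frac{\theta_N^2}{\theta_{N-m}^2}\ge\Bigl(1-\frac m{16N}\Bigr)\Bigl(1+\frac{4m}{3N}\Bigr)\ge1+\frac mN\ge1+\frac{R^2}{2\cdot10^4N^2} .
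\]
\item \emph{Part (b) for $n\ge1000q$.} Let $j=\lfloor c_1n\eta_n/24\rfloor\le n$. If $j\ge1$, then $N=n-1+j$ lies in $[n,2n]$, so $c_1\eta_N\ge6j/n$. By~(a) and~\eqref{eq:convert}, $\E_N\ge\E_{n-1}^0>\varepsilon$. Thus $\Nc\ge n+j$, which is also true for $j=0$. Now use~\eqref{eq:regimes}.
\item \emph{Part (b) for $n<1000q$.} Here $\Sigma\le2R$. After decreasing $c$, we may assume that $R$ exceeds a large absolute constant, since otherwise $\lfloor c\Sigma\rfloor=0$. Apply Proposition~\ref{prop:block} with
\[
 j=\lfloor10^{-7}R\rfloor\ge1,\qquad m=2j,\qquad N=\max\{n-1-j,\,0\}.
\]
For large $R$ we have $S\le0.005\sqrt R+6\log(1+2R^2)\le\sqrt{R/3000}$. Hence
\[
 \frac{mS^2}{R^2}\le\frac{2j}{3000R}\le\min\Bigl\{\frac{2j}{3n},\frac12\Bigr\}.
\]
If $j\le n-1$, then $\theta_N^2/\theta_{n-1}^2\le\theta_N/\theta_{n-1}\le1-2j/(3n)$ by~\eqref{eq:theta}. Otherwise $N=0$, and $\theta_N^2/\theta_{n-1}^2\le1/4$ because $n\ge2$. In both cases $\E_{N+2j}\ge\E_{n-1}^0>\varepsilon$. Therefore $\Nc\ge N+2j+1\ge n+j$.\qedhere
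\end{itemize}
\end{proof}

\begin{corollary}[At most one additional call]\label{cor:one}
If $n\ge Cq^2\log^2(2+q)$, then $\Nc\in\{n,n+1\}$. If $q\ge C$ and $n\le cq^2\log^2q$, then $\Nc\ge n+2$.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}(b), it suffices to show that the constants can make $\Sigma$ uniformly small in the first case and uniformly large in the second. In the first case, $u=\sqrt n/q\ge\sqrt C\log(2+q)$ and $1+n\le(1+q)^2(1+u)^2$, so
\[
 \Sigma\le\frac1{u^2}+\frac2{\sqrt C}+\frac{2\log(1+u)}u .
\]
In the second case, $\Sigma\ge q/2$ for $n\le q$, and $\Sigma\ge q\log q/\sqrt{2n}\ge1/\sqrt{2c}$ for $n>q$.
\end{proof}

Both values occur for every large $n$. At $\varepsilon=\E_n^0$ the additional call is necessary by Theorem~\ref{thm:lower}(a). By Theorem~\ref{thm:upper}(a), it is unnecessary on the interval $[\E_n^0,\E_{n-1}^0)$ outside an initial piece of relative length $O(n\eta_n)$, and this length tends to zero.

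\section{Conclusion and open questions}\label{sec:conclusion}

The two terms in the bound $\sqrt{L_0R^2/\varepsilon}+L_1R$ are not two separate costs. The number of calls that $L_1$ adds to the exact classical complexity is given by~\eqref{eq:Sigma}. At high accuracy it is at most one, and for most accuracies it is zero. We leave three questions open.
\begin{itemize}
\item \emph{The constant in the correction.} For fixed $q$, does the ratio of $\E_N/\E_N^0-1$ to $q\log N/N^{3/2}$ converge, and to what limit?
\item \emph{Unknown parameters.} SLED uses $R$ and $N$ to set its thresholds, whereas OGM does not use $R$ and needs $N$ only for its last step. Can the same guarantee be obtained without them?
\item \emph{Randomized methods.} Our lower bounds on $\Nc-n$ cover deterministic methods only.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu and Orecchia(2017)]{allenzhu} Z.~Allen-Zhu and L.~Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. In \emph{ITCS}, 2017.
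\bibitem[Borodich and Kovalev(2026)]{borodich} E.~Borodich and D.~Kovalev. Nesterov finds GRAAL: Optimal and adaptive gradient method for convex optimization. In \emph{ICLR}, 2026.
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem[Drori(2017)]{drori} Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{Journal of Complexity}, 39, 2017. arXiv:1606.01424.
\bibitem[Drori and Teboulle(2014)]{droriteboulle} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. \emph{Mathematical Programming}, 145, 2014.
\bibitem[Gorbunov et~al.(2025)]{gorbunov} E.~Gorbunov et~al. Methods for convex $(L_0,L_1)$-smooth optimization: Clipping, acceleration, and adaptivity. In \emph{ICLR}, 2025.
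\bibitem[Grimmer et~al.(2024)]{grimmer} B.~Grimmer, K.~Shu, and A.~L. Wang. Beyond minimax optimality: A subgame perfect gradient method. arXiv preprint, 2024.
\bibitem[Kim and Fessler(2016)]{kim} D.~Kim and J.~A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Mathematical Programming}, 159, 2016. arXiv:1406.5468.
\bibitem[Krivchenko(2026)]{krivchenko} V.~Krivchenko. Computer-aided analysis of gradient descent under generalized smoothness. arXiv:2611.29211, 2026.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Oikonomidis et~al.(2025)]{oikonomidis} K.~Oikonomidis, J.~Quan, E.~Laude, and P.~Patrinos. Nonlinearly preconditioned gradient methods under generalized smoothness. In \emph{ICML}, 2025.
\bibitem[Park et~al.(2023)]{park} C.~Park, J.~Park, and E.~K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. \emph{Applied Mathematics \& Optimization}, 88, 2023.
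\bibitem[Rockafellar(1970)]{rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Rudomanov et~al.(2026a)]{partI} M.~Rudomanov, I.~Fomin, A.~V. Gasnikov, and F.~S. Stonyakin. Descending Everest, Part I: Oracle complexity of convex optimization under $(L_0,L_1)$-smoothness. arXiv:2610.21461, 2026.
\bibitem[Rudomanov et~al.(2026b)]{partIV} M.~Rudomanov, I.~Fomin, A.~V. Gasnikov, and F.~S. Stonyakin. Descending Everest, Part IV: Oracle complexity of convex stochastic optimization under $(L_0,L_1)$-smoothness. arXiv:2612.10111, 2026.
\bibitem[Tyurin(2026)]{tyurin} A.~Tyurin. Near-optimal convergence of accelerated gradient methods under generalized and $(L_0,L_1)$-smoothness. In \emph{ICML}, 2026. arXiv:2508.06884.
\bibitem[Vankov et~al.(2025)]{vankov} D.~Vankov, A.~Rodomanov, A.~Nedich, L.~Sankar, and S.~U. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. In \emph{ICLR}, 2025. arXiv:2410.10800.
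\bibitem[Zhang et~al.(2020)]{zhang} J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. In \emph{ICLR}, 2020.
\bibitem[Zoll and Grimmer(2026)]{zoll} A.~Zoll and B.~Grimmer. Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505, 2026.
\end{thebibliography}

\appendix
\section{Auxiliary inequalities}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Let $H$ be the convex conjugate of $f$, and define
\[
 P(z)=H(z)-\psi(\norm z),\qquad F(x)=\sup_z\{\ip zx-P(z)\}.
\]
The function $F$ is convex, and $F\ge f$ because $P\le H$.
\begin{itemize}
\item \emph{Local bound.} Fix $y$ and $M>\ell(G)$. Since $\nabla f$ and $\ell$ are continuous, $\nabla f$ is $M$-Lipschitz in a ball around $y$. So for small $w$
\[
 H(g+w)\ge\ip{g+w}{y+w/M}-f(y+w/M)\ge H(g)+\ip yw+\frac{\norm w^2}{2M} .
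\]
As a function of $G^2/2$, the quantity $\psi(G)$ has the nonincreasing derivative $1/\ell(G)$ and is thus concave. Hence
\[
 \psi(\norm{g+w})\le\psi(G)+\frac{\ip gw+\norm w^2/2}{\ell(G)} .
\]
Since $M>\ell(G)$ is arbitrary, subtraction gives
\begin{equation}\label{eq:local}
 P(g+w)\ge P(g)+\ip{y^+}w-o(\norm w^2)\qquad(w\to0).
\end{equation}
\item \emph{Convexity of $P$.} On the relative interior of $\operatorname{dom}H$, the function $H$ is continuous and every point is a gradient of $f$ \citep[Theorems~10.1, 23.4 and~23.5]{rockafellar}. Take a segment in this set, parametrized by $\tau\in[0,1]$, and let $\chi(\tau)$ be $P$ minus its chord. If $\chi$ were positive somewhere, then for small $\kappa>0$ the function $\chi(\tau)+\kappa\tau^2$ would have an interior maximum. But by~\eqref{eq:local}, its symmetric second difference with step $h$ at that point is at least $2\kappa h^2-o(h^2)$, which is positive for small $h$. So $P$ is convex on the relative interior. The value of $H$ at any point of its domain is the limit of its values along the segment from a fixed relative interior point \citep[Theorem~7.5]{rockafellar}. Convexity therefore extends to the whole domain.
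\item \emph{Statement (a).} For the convex function $P$, inequality~\eqref{eq:local} implies $y^+\in\partial P(g)$. Thus $F(y^+)=\ip g{y^+}-P(g)$, while $F(x)\ge\ip gx-P(g)$. This is~(a). The choice $y=x^\ast$ gives $F(x^\ast)=-H(0)=f^\ast$.
\item \emph{Statement (b).} We have $f(y)=\ip gy-P(g)-\psi(G)\le F(x)+\ip g{y-x}-\psi(G)$, and $\ip g{y-x}\le G\norm{y-x}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
We adapt the argument of \citet{partI} to a general $\ell$. Assume $G>0$, and put $e=g/G$ and $\gamma(\tau)=\norm{\nabla f(x^\ast+\tau e)}$. By the definition of the class, $\gamma$ is locally Lipschitz and $\gamma'\le\ell(\gamma)$ almost everywhere. Since $\gamma(0)=0$, we get $D(\gamma(\tau))\le\tau$ for $\tau\ge0$. Hence $\gamma(D(s))\le s$ and
\[
 f\bigl(x^\ast+D(G)e\bigr)-f^\ast\le\int_0^Gs\,D'(s)\,ds=\psi(G).
\]
By convexity and $f(y)\ge f^\ast$, the left-hand side is at least $\ip g{x^\ast-y}+GD(G)$. Thus $\ip g{y-x^\ast}\ge GD(G)-\psi(G)=\Phi(G)$.
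\end{proof}

\section{Arbitrary curvature bounds}\label{app:ell}

At high accuracy the number of additional calls is governed by the behavior of $\ell$ near zero alone. We keep the normalization $\ell(0)=1$.

\begin{theorem}[Arbitrary $\ell$]\label{thm:ell}
Fix a continuous nondecreasing $\ell$ and $R>0$. For all sufficiently small $\varepsilon$,
\begin{equation}\label{eq:ell}
 \Bigl\lfloor\frac1{192}\,\Omega_n\Bigl(\frac R{12\sqrt n}\Bigr)\Bigr\rfloor
 \le\Nc-n\le
 \Bigl\lceil\frac34+2\,\Omega_n\Bigl(\frac{60R}{\sqrt n}\Bigr)\Bigr\rceil .
\end{equation}
Consequently, as $\varepsilon\to0$,
\begin{enumerate}
\item[(a)] $\Nc/n\to1$ for every $\ell$,
\item[(b)] $\Nc-n$ is bounded if and only if $\ell(s)-\ell(0)=O(s^{2/3})$ as $s\to0$,
\item[(c)] eventually $\Nc\in\{n,n+1\}$ if $\ell(s)-\ell(0)=o(s^{2/3})$ as $s\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}\leavevmode
\begin{itemize}
\item \emph{Upper bound.} Let $j$ be the right-hand side of~\eqref{eq:ell}, and let $N=n+j$. Continuity of $\ell$ at zero gives $j=o(n)$. So for large $n$ we have $N\le2n$, and case~(II) holds for $t=3R/\sqrt N$. The terms of $\Omega_N$ are nonincreasing in $k$, so $\Omega_N(20t)\le2\Omega_n(60R/\sqrt n)$. By Lemma~\ref{lem:weights}(b) and~\eqref{eq:b}, for $n\ge5$
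\[
 r_N\ge b_n+j-2\Omega_n\Bigl(\frac{60R}{\sqrt n}\Bigr)\ge b_n+\frac34\ge b_n+\frac1{\sqrt2}+\frac1{4b_n}\ge\sqrt2\,\theta_n .
\]
Lemma~\ref{lem:weights}(b) also gives $r_N\ge N/2$. By Lemma~\ref{lem:energy} and $f\le F$, the point $x$ returned by Algorithm~\ref{alg:sled} satisfies $f(x)-f^\ast\le R^2/r_N^2\le\E_n^0\le\varepsilon$. This also proves~(a).
\item \emph{Lower bound.} Now let $j\le n$ be the left-hand side of~\eqref{eq:ell}. We may assume $j\ge1$. Then $N=n-1+j$ lies in $[n,2n]$, and the number $\xi$ of Proposition~\ref{prop:steeper} satisfies
\[
 \xi\ge\frac1{32n}\,\Omega_n\Bigl(\frac R{12\sqrt n}\Bigr)\ge\frac{6j}n .
\]
By~\eqref{eq:convert}, $\E_N\ge\E_{n-1}^0>\varepsilon$, so $\Nc\ge n+j$.
\item \emph{Sufficiency in (b), and (c).} If $\ell(s)-1\le\kappa s^{2/3}$ near zero, then for large $n$
\[
 \Omega_n\Bigl(\frac{60R}{\sqrt n}\Bigr)\le\frac{\kappa(60R)^{2/3}}{n^{1/3}}\sum_{k=1}^nk^{-2/3}\le3\kappa(60R)^{2/3} .
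\]
So $\Nc-n$ is bounded. Under the assumption of~(c), we can choose $\kappa$ so that the last expression is at most $1/8$. The right-hand side of~\eqref{eq:ell} then equals one.
\item \emph{Necessity in (b).} Let $s_n=R/(12n^{3/2})$. Then $\Omega_n(R/(12\sqrt n))\ge n\min\{1,\ell(s_n)-1\}$. Every large $n$ corresponds to some $\varepsilon$, so boundedness of $\Nc-n$ forces $\ell(s_n)-1=O(1/n)=O(s_n^{2/3})$. Since $\ell$ is monotone and $s_{n+1}/s_n\to1$, the same bound holds for all small $s$.\qedhere
\end{itemize}
\end{proof}

For $\ell(s)=L_0+L_1s^\alpha$ with $0<\alpha<2/3$, both sides of~\eqref{eq:ell} have order $n^{-\alpha/2}\sum_{k\le n}k^{-\alpha}$, that is, $n^{1-3\alpha/2}$. This is the last row of Table~\ref{tab:results}.

\end{document}
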